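# MINIMAX-RATE ESTIMATION IN LOGIT MODELS USING HISTORICAL CHOICES UNDER BOUNDED TURNOVER OF THE CONSIDERATION SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Past choices reveal what an individual used to consider, but consideration sets change. A long history is stale, and a short one is sparse. This article resolves this trade-off, in the worst case and up to constant factors, for the Logit model with bounded coefficients and bounded exogenous attributes that may vary over time. Each of $N$ individuals makes $T\ge5$ choices from latent sets whose size is of order $K$ and within which attributes vary sufficiently. Given the past, each alternative enters or leaves with probability at most $\epsilon$ per instance, and the expected number of entrants is $O(\epsilon K)$. Set formation is otherwise unrestricted. The best attainable estimation error, capped at a constant, is of order

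$$\frac1{\sqrt{NT}}+\sqrt{\frac{K}{NT^2}}+\left(\frac{\epsilon K}{NT}\right)^{p/(2p+1)}+\epsilon^p ,$$

where $p=1$ if choices may influence later consideration and $p=2$ if they may not. A curtailed Logit on repeated choices attains the first rate. A new moment condition, built from five choice instances, attains both. The last term is a failure of identification that no amount of data removes. The results also give a rate-optimal length for the history and a data-driven rule that loses only a squared logarithmic factor.

## 1. INTRODUCTION

Smartcard and scanner records now follow the same decision-makers over hundreds of choices. They offer a way around an old difficulty in choice modeling, which is that the researcher does not see the *consideration set*. An alternative that was chosen must have been considered at that time. It need not be considered now, because travelers discover and forget routes, and shoppers adopt and abandon brands.

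One approach to latent consideration specifies how the sets are formed (Manski, 1977; Abaluck and Adams-Prassl, 2021). Its conclusions depend on that specification. A second approach restricts only the size of the sets and obtains bounds on preferences from a single choice per individual (Barseghyan et al., 2021).

A third approach uses panel data and assumes that each individual's set is constant. Aguiar and Kashaev (2021) obtain nonparametric identification in this way, and Chib and Shimizu (2025) obtain posterior consistency.

A fourth approach builds a practical consideration set from observed choices. Crawford et al. (2021, 2022), drawing on McFadden (1978) and Chamberlain (1980), develop it mainly for sets that are constant or growing. Guevara (2026) argues that a Logit curtailed to the historically chosen alternatives is consistent as the history grows, provided that sets and attributes never change. That article leaves open how to proceed without this homogeneity, and how to weigh the precision of a long history against the instability of choice conditions.

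The present article answers both questions for Logit models with bounded exogenous attributes and sets of comparable size that turn over at a bounded rate. It gives estimators and matching worst-case lower bounds for all sample sizes, panel lengths $T\ge5$ and turnover rates. The answer depends on *feedback*, that is, on whether choosing an alternative can affect what is considered later. With feedback, a history of length $R$ carries an error of order $\epsilon R$. Without feedback, this error can be reduced to order $(\epsilon R)^2$, although no smoothness, stationarity or Markov property is assumed. To our knowledge, neither rate was previously known.

Several ideas come from elsewhere. Cube-root trade-offs for window lengths appear in learning under drift (Barve and Long, 1997). Random temporary absence is known to be confounded with detection in capture–recapture studies (Kendall et al., 1997), and our lower bound without feedback builds on that confounding. Bonhomme et al. (2023) show that feedback to covariates can destroy identification in binary panels. Our moment condition is related in spirit to the jackknife (Dhaene and Jochmans, 2015) and to inverse weighting in multiplicative panel models (Wooldridge, 1997).

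Section 2 states the results and analyzes the estimators. Section 3 proves the lower bounds, and Section 4 discusses implications and limitations.

## 2. ESTABLISHING RATES UNDER CHANGING CONSIDERATION SETS

### 2.1 Problem Set-up and Notation

Consider $N$ independent individuals, each observed at instances $t=1,\dots,T$, with $T\ge5$. The individual's index $n$ is omitted where possible. At instance $t$ the individual chooses $y_t$ from a latent subset $C_t$ of a finite universal set $\Omega$.

Each $j\in\Omega$ has observed attributes $x_{jt}\in\mathbb R^d$ with $\|x_{jt}\|\le1$. They may vary arbitrarily across individuals and instances. They are strictly exogenous, in the sense that all assumptions hold conditionally on their entire paths, and we treat them as nonrandom. The parameter $\beta^*$ lies in $\mathcal B=\{\beta:\|\beta\|\le B\}$. The Logit probabilities on a set $A$ are

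$$P_t(j\mid A)=\frac{1\{j\in A\}\,e^{\beta^{*\prime}x_{jt}}}{\sum_{i\in A}e^{\beta^{*\prime}x_{it}}}. \tag{1}$$

Let $\mathcal F_t$ denote the history of sets and choices through instance $t$, and let $\triangle$ denote symmetric difference. Fix an integer $K\ge1$, a constant $\kappa\ge2$ and a turnover rate $\epsilon\in[0,1]$.

*(A1) Logit choice:* $\Pr(y_t=j\mid\mathcal F_{t-1},C_t)=P_t(j\mid C_t)$.

*(A2) Size:* $K\le|C_t|\le\kappa K$.

*(A3) Bounded turnover:* for all $t\ge2$ and $j\in\Omega$,

$$\Pr(j\in C_t\triangle C_{t-1}\mid\mathcal F_{t-1})\le\epsilon,\qquad E\big[\,|C_t\setminus C_{t-1}|\,\big|\,\mathcal F_{t-1}\big]\le\epsilon\kappa K .$$

*(A4) No feedback:* given $C_1,\dots,C_T$, the choices are independent with probabilities $P_t(\cdot\mid C_t)$.

Let $\mathcal P_1$ be the class of data-generating processes (DGPs) satisfying (A1)–(A3), and let $\mathcal P_2$ be the subclass that also satisfies (A4). Both classes allow the sets to depend on attributes and on their own past, and many alternatives may switch together. Constant sets correspond to $\epsilon=0$.

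Estimation requires attributes to vary within the sets. Let $\Sigma_t(A)$ be the covariance matrix of $x_{jt}$ when $j$ is uniform on $A$. Let $\mathcal T=\{2\lfloor T/5\rfloor+1,\dots,T-2\lfloor T/5\rfloor\}$ be the central instances, of which there are at least $T/5$. For a constant $\sigma>0$, errors are assessed on the event

$$\mathcal E=\Big\{\frac1{N|\mathcal T|}\sum_n\sum_{t\in\mathcal T}\Sigma_{nt}(C_{nt})\succeq\sigma \mathrm I\Big\}. \tag{2}$$

Throughout, $\lesssim$ and $\asymp$ hide constants that depend only on $(d,B,\kappa,\sigma)$, and $c$ denotes a small positive constant of the same kind. In particular, no constant depends on $N,T,K,\epsilon$ or $|\Omega|$.

The length of the history is governed by an integer $R$ with $1\le R\le\bar R=\min\{K,\lfloor T/5\rfloor\}$. For $p\in\{1,2\}$, define

$$v(R)=\sqrt{\frac K{NTR}},\qquad \rho_p(R)=v(R)+(\epsilon R)^p,\qquad \rho_p^*=\min_{1\le R\le\bar R}\rho_p(R). \tag{3}$$

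The two terms of $\rho_p$ are equal at

$$R_p=\left(\frac{K}{NT\epsilon^{2p}}\right)^{1/(2p+1)}, \tag{4}$$

where their common value is $(\epsilon K/NT)^{p/(2p+1)}$. This value, $v(\bar R)$ and $\epsilon^p$ are all lower bounds on $\rho_p^*$. Rounding $R_p$ and truncating it to $[1,\bar R]$ therefore gives

$$\rho_p^*\asymp\frac1{\sqrt{NT}}+\sqrt{\frac K{NT^2}}+\left(\frac{\epsilon K}{NT}\right)^{p/(2p+1)}+\epsilon^p . \tag{5}$$

The main result consists of the next two propositions.

***Proposition 1: Attainable Error under Bounded Turnover***

*Let $\hat\beta_R$ and $\tilde\beta_R$ be the estimators defined in Section 2.2, with $1\le R\le\bar R$. For $p\in\{1,2\}$, every DGP in $\mathcal P_p$ and every $s\ge1$,*

$$\Pr\big(\mathcal E\text{ and }\|\tilde\beta_R-\beta^*\|>s\,\rho_p(R)\big)\lesssim s^{-1/2}. \tag{6}$$

*For $p=1$, the same bound holds for $\hat\beta_R$.*

***Proposition 2: No Estimator Has a Better Worst-Case Rate***

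*Suppose that $B\ge1$, $\sigma\le1/(32d^2)$ and $K\ge d$. There is a design with $2K$ alternatives and time-invariant attributes such that the following hold for all $N\ge1$, $T\ge5$, $\epsilon\in[0,1]$ and $p\in\{1,2\}$.*

*(i) For every estimator $\check\beta$, some DGP in $\mathcal P_p$ with identically distributed individuals satisfies*

$$\Pr\big(\mathcal E\text{ and }\|\check\beta-\beta^*\|\ge c\min\{1,\rho_p^*\}\big)\ge1/4 .$$

*(ii) Two such DGPs, each with $\Pr(\mathcal E)\ge7/8$, generate exactly the same distribution of choices and have parameters at least $c\,\epsilon^p$ apart.*

### 2.2 From Practical Consideration Sets to a Five-Instance Moment

Both estimators use the same *terms* $(n,t,r)$, with $t\in\mathcal T$ and $1\le r\le R$. An unindexed sum runs over all terms. Each term consists of five equally spaced instances and their choices,

$$t_k=t+(k-3)r,\qquad i_k=y_{t_k},\qquad k=1,\dots,5 .$$

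The first estimator takes the two historical choices $D=\{i_1,i_2\}$ as a practical consideration set for the current choice $i_3$. It is any maximizer $\hat\beta_R$ over $\mathcal B$ of

$$\mathcal L(\beta)=\sum 1\{i_3\in D\}\,\ln\frac{e^{\beta'x_{i_3t}}}{\sum_{j\in D}e^{\beta'x_{jt}}}. \tag{7}$$

This is an ordinary binary Logit. A term with $i_3\notin D$ is dropped, whereas Guevara (2026) adds the current choice to the practical set. Because $D$ is fixed before the choice, the independence of irrelevant alternatives (IIA) makes a sampling correction unnecessary whenever $D\subseteq C_t$. That inclusion fails with probability $O(\epsilon R)$.

The second estimator removes the first-order effect of such failures when there is no feedback. Let $f(i,j,l)=1\{j=l\}(x_{jt}-x_{it})$, which compares a repeated alternative with another chosen one. Define

$$\phi=f(i_1,i_2,i_3)+f(i_2,i_3,i_4)+f(i_3,i_4,i_5)-f(i_1,i_2,i_4)-f(i_2,i_4,i_5). \tag{8}$$

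All five pieces use the attributes of the central instance $t$. With $X=\sum_{k=1}^5x_{i_kt_k}$, put

$$\Psi(\beta)=\sum\phi\,e^{-\beta'X},\qquad J(\beta)=-\nabla\Psi(\beta)=\sum\phi\,X'e^{-\beta'X}. \tag{9}$$

The estimator $\tilde\beta_R$ is the projection on $\mathcal B$ of the Newton step

$$\hat\beta_R+J(\hat\beta_R)^{-1}\Psi(\hat\beta_R). \tag{10}$$

If $J(\hat\beta_R)$ is singular, we set $\tilde\beta_R=\hat\beta_R$.

At $\beta^*$, the weight $e^{-\beta'X}$ turns independent Logit choices into uniform draws from the latent sets, whatever the attributes. The signs in Eq. (8) then make the mean vanish unless the set changes both before and after $t$.

### 2.3 Proof of Proposition 1

Put $M=NTR/K=v(R)^{-2}$, so that there are at most $MK$ terms. For sets $A,A'$ with sizes in $[K,\kappa K]$, Eq. (1) gives $P_t(j\mid A)\asymp1/K$ for $j\in A$, and

$$|P_t(j\mid A)-P_t(j\mid A')|\lesssim\frac{1\{j\in A\triangle A'\}}K+\frac{|A\triangle A'|}{K^2},\qquad \sum_j|P_t(j\mid A)-P_t(j\mid A')|\lesssim\frac{|A\triangle A'|}K. \tag{11}$$

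The same bounds hold for uniform distributions. For $t<t'$, (A2) and (A3) give

$$\Pr(j\in C_t\triangle C_{t'}\mid\mathcal F_t)\le\epsilon(t'-t),\qquad E\big[\,|C_t\triangle C_{t'}|\,\big|\,\mathcal F_t\big]\lesssim\epsilon K(t'-t). \tag{12}$$

For a function $g(i_1,\dots,i_5)$, let $\bar g(A)$ be its mean when the $i_k$ are drawn independently from $P_{t_k}(\cdot\mid A)$. Proposition 4 in the appendix shows that, if $g$ is bounded and vanishes when its arguments are all distinct, then

$$E\Big\|\sum g-\sum\bar g(C_t)\Big\|\lesssim M\rho_1(R). \tag{13}$$

**Step 1: Means under a constant set.** We compute $\bar g$ for five sums.

For the score $\nabla\mathcal L(\beta^*)$, the IIA property gives $\bar g(A)=0$.

For $H=\sum1\{i_2=i_3\}(x_{i_1t}-x_{i_2t})(x_{i_1t}-x_{i_2t})'$, the lower bound on the choice probabilities gives $\bar g(A)\succeq c\,\Sigma_t(A)/K$. Note also that $-\nabla^2\mathcal L(\beta)\succeq cH$ throughout $\mathcal B$.

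For the number $\Lambda$ of terms whose five choices are not all distinct, $\bar g(A)\lesssim1/K$.

For $\Psi(\beta^*)$ and $J(\beta^*)$, suppose first that the $i_k$ are independent draws from $P_{t_k}(\cdot\mid A_k)$. Let $E_\mu$ denote expectation under independent uniform draws from the same sets. For every function $g$,

$$E\big[g\,e^{-\beta^{*\prime}X}\big]=Z\,E_\mu[g],\qquad Z=\prod_{k=1}^5\frac{|A_k|}{\sum_{j\in A_k}e^{\beta^{*\prime}x_{jt_k}}}\in[e^{-5B},e^{5B}]. \tag{14}$$

Now let all the $A_k$ equal $A$. Put $w_j=(x_{jt}-\bar x_t)/|A|$, where $\bar x_t$ is the average of $x_{jt}$ over $A$. Given that its first, second or third argument equals $j$, the mean of $f$ is $-w_j$, $w_j$ or $w_j$, respectively. Its unconditional mean is zero.

In Eq. (8), each of $i_1,i_2,i_4,i_5$ occupies each argument of $f$ equally often with a plus and with a minus sign. The choice $i_3$ occupies each argument once, with a plus sign. Hence $E_\mu[\phi\mid i_k]=0$ for $k\ne3$, and $E_\mu[\phi\mid i_3=j]=w_j$. It follows that

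$$E_\mu[\phi]=0,\qquad E_\mu[\phi X']=\Sigma_t(A)/|A|. \tag{15}$$

Thus $\bar g(A)=0$ for $\Psi(\beta^*)$, and $\bar g(A)=Z\,\Sigma_t(A)/|A|$ for $J(\beta^*)$.

**Step 2: The moment at the true parameter.** We claim that, in $\mathcal P_p$,

$$E\|\Psi(\beta^*)\|\lesssim M\rho_p(R). \tag{16}$$

For $p=1$ this follows from Eq. (13) and Step 1. For $p=2$, Proposition 4 shows that $\Psi(\beta^*)$ differs from its mean given all the sets by $O(\sqrt M)$ in expected norm. It remains to bound that conditional mean.

Let $\mu_k$ be the uniform distribution on $C_{t_k}$, and define the trilinear form $F(a,b,b')=\sum_{i,j}a_ib_jb'_j(x_{jt}-x_{it})$. By (A4) and Eq. (14), the conditional mean of one term is $Z\Phi$, where

$$\Phi=F(\mu_1,\mu_2,\mu_3)+F(\mu_2,\mu_3,\mu_4)+F(\mu_3,\mu_4,\mu_5)-F(\mu_1,\mu_2,\mu_4)-F(\mu_2,\mu_4,\mu_5).$$

Write $\Delta_k=\mu_{k+1}-\mu_k$. The first and fourth summands add up to $-F(\mu_1,\mu_2,\Delta_3)$. The third and fifth add up to $F(\Delta_2,\mu_4,\mu_5)$. Since $F(\mu_3,\mu_3,\mu_3)=0$, the second equals $F(\mu_2,\mu_3,\Delta_3)-F(\Delta_2,\mu_3,\mu_3)$. Collecting these expressions yields

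$$\Phi=F(\Delta_1,\mu_2,\Delta_3)+F(\mu_2,\Delta_2,\Delta_3)+F(\Delta_2,\Delta_3,\mu_5)+F(\Delta_2,\mu_3,\Delta_3+\Delta_4). \tag{17}$$

Each summand contains one increment from before $t$ and one from after it. Since the entries of every $\mu_k$ are at most $1/K$,

$$\|\Phi\|\lesssim\frac{(\|\Delta_1\|_1+\|\Delta_2\|_1)(\|\Delta_3\|_1+\|\Delta_4\|_1)}K+\sum_j|\Delta_{2j}||\Delta_{3j}| .$$

Given $\mathcal F_t$, the increments $\Delta_1$ and $\Delta_2$ are known. By Eqs. (11) and (12), the conditional means of $\|\Delta_3\|_1$ and $\|\Delta_4\|_1$ are $O(\epsilon R)$, and that of $|\Delta_{3j}|$ is $O(\epsilon R/K)$. Likewise, $E(\|\Delta_1\|_1+\|\Delta_2\|_1)\lesssim\epsilon R$. Hence $E\|\Phi\|\lesssim(\epsilon R)^2/K$. Summing over at most $MK$ terms proves Eq. (16).

**Step 3: The estimators.** Let $MY$ be the sum of the norms inside Eq. (13) for $\nabla\mathcal L(\beta^*)$, $H$, $\Lambda$ and $J(\beta^*)$. Then $EY\lesssim\rho_1(R)$.

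Suppose that $\mathcal E$ occurs and that $Y$ is below a sufficiently small constant. Step 1 then gives

$$\|\nabla\mathcal L(\beta^*)\|\le MY,\qquad H\succeq cM\,\mathrm I,\qquad\Lambda\lesssim M,$$

and the smallest singular value of $J(\beta^*)$ is at least $cM$. Strong concavity and $\mathcal L(\hat\beta_R)\ge\mathcal L(\beta^*)$ imply $\|\hat\beta_R-\beta^*\|\lesssim Y$.

The function $J$ has Lipschitz constant $O(\Lambda)$ on $\mathcal B$, so $\|J(\hat\beta_R)^{-1}\|\lesssim1/M$. By Taylor's theorem,

$$\Psi(\hat\beta_R)+J(\hat\beta_R)(\hat\beta_R-\beta^*)=\Psi(\beta^*)+O(MY^2).$$

Projection on $\mathcal B$ does not increase the distance to $\beta^*$. Therefore

$$\|\hat\beta_R-\beta^*\|\lesssim Y,\qquad \|\tilde\beta_R-\beta^*\|\lesssim\frac{\|\Psi(\beta^*)\|}M+\min\{1,Y\}^2. \tag{18}$$

If $Y$ exceeds the small constant, Eq. (18) holds because $\mathcal B$ is bounded. It thus holds on all of $\mathcal E$.

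For both values of $p$ we have $\min\{1,\rho_1(R)\}^2\le2\rho_p(R)$. Eqs. (16) and (18) then give $E\big[1_{\mathcal E}\|\tilde\beta_R-\beta^*\|^{1/2}\big]\lesssim\rho_p(R)^{1/2}$ and $E\big[1_{\mathcal E}\|\hat\beta_R-\beta^*\|\big]\lesssim\rho_1(R)$. Markov's inequality completes the proof. ∎

### 2.4 Choosing the Length of the History from the Data

Eq. (4) involves $\epsilon$ and $p$, which the researcher rarely knows. Since one estimator serves both classes, the method of Lepski (1990) dispenses with both. Let $\mathcal R$ contain the powers of two in $[1,\bar R]$, and fix $s\ge1$. Let $\hat R$ be the largest $R\in\mathcal R$ such that $\|\tilde\beta_R-\tilde\beta_{R'}\|\le4s\,v(R')$ for every smaller $R'\in\mathcal R$. This rule still uses $K$.

***Proposition 3: Adaptation to Turnover and Feedback***

*For $p\in\{1,2\}$ and every DGP in $\mathcal P_p$,*

$$\Pr\big(\mathcal E\text{ and }\|\tilde\beta_{\hat R}-\beta^*\|>9s\,\rho_p^*\big)\lesssim(1+\log_2\bar R)\,s^{-1/2}.$$

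The price of adaptation is therefore a factor of order $(1+\log_2\bar R)^2$, which does not grow with $N$.

*Proof.* By Eq. (6) and a union bound, we may assume that $\|\tilde\beta_R-\beta^*\|\le s\rho_p(R)$ for all $R\in\mathcal R$. If $\epsilon^p>v(1)$, comparison with $\tilde\beta_1$ bounds the error by $6s\epsilon^p\le6s\rho_p^*$.

Otherwise, let $R^*$ be the largest element of $\mathcal R$ with $(\epsilon R^*)^p\le v(R^*)$. It passes the test, so $\hat R\ge R^*$ and the error is at most $6s\,v(R^*)$. If $R\le2R^*$, then $v(R)\ge v(2R^*)$. If $2R^*<R\le\bar R$, then $(\epsilon R)^p>v(2R^*)$ by the maximality of $R^*$. Hence $v(R^*)\le\sqrt2\,\rho_p^*$. ∎

## 3. ESTABLISHING OPTIMALITY OF THE RATES

Proposition 2 is proved by Le Cam's two-point method (Tsybakov, 2009, Ch. 2). We construct pairs of DGPs, $Q_0$ and $Q_1$. Some alternatives are slightly less attractive under $Q_0$, and are considered slightly less often under $Q_1$. The difficulty is to hide this difference while respecting (A3).

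### 3.1 An Auxiliary Process

Let $e_1,\dots,e_d$ be the unit vectors. There are $K$ *permanent* alternatives, which are always considered and whose attributes are spread as evenly as possible over $0,e_2,\dots,e_d$. There are also $K$ *transient* alternatives, each with attribute $e_1$.

The Logit denominator couples the alternatives. To separate them, we generate the choices on a finer clock, with ticks $u=1,2,\dots$. At each tick, every alternative that is present in the set *fires* independently with a given probability. A tick with exactly one firing is a choice instance, and the alternative that fires is the choice. The transient alternatives will evolve independently of one another, and individuals are independent copies of the process.

Let $\lambda=1/(4K)$ and $0<\delta\le\eta$, where $\eta\le1/4$ is an absolute constant fixed below. Permanent alternatives fire with probability $\lambda$. Transient ones fire with probability $\lambda_0=(1-\delta)\lambda$ under $Q_0$, and $\lambda_1=\lambda$ under $Q_1$.

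*Assumptions (A1), (A2) and (A4).* Given exactly one firing, a present alternative is chosen with probability proportional to its odds of firing. Thus (A1) holds, with $\beta^*=0$ under $Q_1$ and

$$\beta^*=e_1\ln\frac{\lambda_0(1-\lambda)}{(1-\lambda_0)\lambda}$$

under $Q_0$. The distance between these parameters lies in $[\delta,2\delta]$. Assumption (A2) is immediate. If presence is generated without reference to firings, then conditioning on the presence paths and on which ticks are instances verifies (A4).

*Assumption (A3).* Given the past, a tick is an instance with probability at least $K\lambda(1-\lambda)^{2K}\ge1/8$. The expected wait for the next instance is therefore at most 8 ticks. So (A3) holds if each transient alternative switches with conditional probability at most $\epsilon/8$ per tick.

Let $\tau$ be the tick of the $T$-th instance. By Markov's inequality, any $16T$ consecutive ticks contain at least $T$ instances with conditional probability at least $1/2$. Hence

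$$\Pr(\tau\ge u)^{1/2}\le2e^{-u/(50T)}. \tag{19}$$

*The event $\mathcal E$.* Let $\theta_u$ be the fraction of transient alternatives present at tick $u$. Each of $0,e_2,\dots,e_d$ has a share of at least $1/(4d)$ in the set, and $e_1$ has a share of at least $\theta_u/2$. The covariance matrix of the attributes is therefore at least $\theta_u\mathrm I/(16d^2)$. So $\mathcal E$ occurs if $\theta$ averages at least $1/2$ over individuals and central instances.

In every construction below, $E(1-\theta_u)\le4\eta$. Eq. (19) and the Cauchy–Schwarz inequality give $E\sum_{u\le\tau}(1-\theta_u)\le200T\sqrt\eta$. Since $|\mathcal T|\ge T/5$, Markov's inequality gives $\Pr(\mathcal E^c)\le2000\sqrt\eta$. We fix $\eta$ so that this is at most $1/8$.

### 3.2 Bounding the Information in the Sample

Let $q_h$ be the probability under $Q_h$ that transient alternative $j$ fires at tick $u$, given its earlier firings. We may also condition on side information about $j$ that has the same law under both DGPs.

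Let $\mathrm{KL}$ be the Kullback–Leibler divergence of $Q_0$ from $Q_1$ for the choices of the whole sample. The choices are a function of the firings up to $\tau$. The chain rule and the chi-square bound for Bernoulli variables therefore give

$$\mathrm{KL}\le N\,E_{Q_0}\sum_{u\le\tau}\sum_j\frac{(q_0-q_1)^2}{q_1(1-q_1)}, \tag{20}$$

where summands with $q_0=q_1=0$ are zero.

For $L\in\{1,2,\dots,\infty\}$, put $\ell_u=\min\{u,L\}-1$. Let $I_{ju}$ indicate that $j$ fired during the $\ell_u$ ticks preceding $u$. Suppose that

$$|q_0-q_1|\le\delta q_1\big[I_{ju}+(1-\lambda)^{-\ell_u}-1\big]. \tag{21}$$

The sum $\sum_jI_{ju}$ is dominated by a Binomial$(K\ell_u,\lambda)$ variable, whose second moment is at most $\ell_u^2$. Moreover, $q_1\le\lambda$ and $K[(1-\lambda)^{-\ell}-1]^2\le\ell e^{5\lambda\ell}$. Eqs. (19)–(21) and the Cauchy–Schwarz inequality then yield

$$\mathrm{KL}\lesssim N\lambda\delta^2\sum_{u\ge1}e^{-u/(50T)}\ell_ue^{5\lambda\ell_u}\lesssim\begin{cases}NT\delta^2(L-1)/K,&\text{if }L\le K,\\ NT^2\delta^2/K,&\text{if }L=\infty\text{ and }T\le K/125.\end{cases} \tag{22}$$

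### 3.3 Constant Sets

If $T>K/125$, let all alternatives always be present under both DGPs. Eq. (20) gives $\mathrm{KL}\lesssim NT\delta^2$.

If $T\le K/125$, keep the same $Q_0$. Under $Q_1$, let each transient alternative be absent forever with probability $\delta$, and present forever otherwise. Let $\Gamma$ be the likelihood ratio, under $Q_1$, of its earlier firings given absence at $u$ versus presence at $u$. Bayes' rule gives

$$q_0/q_1-1=\delta(\Gamma-1). \tag{23}$$

Here $\Gamma=0$ if the alternative has fired, and $\Gamma=(1-\lambda)^{-(u-1)}$ otherwise. So Eq. (21) holds with $L=\infty$.

In both cases the DGPs belong to $\mathcal P_2$ for every $\epsilon$, and

$$\mathrm{KL}\lesssim\delta^2/v(\bar R)^2. \tag{24}$$

### 3.4 Turnover without Feedback

Let $\epsilon>0$, $\gamma=\epsilon/16$ and $1\le L\le\min\{K,1/\epsilon\}$. The *reference chain* $(a_u)_{u\in\mathbb Z}$ is a stationary Markov chain on $\{0,1\}$, with entry probability $\gamma$ and exit probability $\eta\gamma$. Under $Q_0$, each transient alternative is present when its own copy of the chain equals one.

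Under $Q_1$ we add short *lapses*. Every integer interval of at most $L$ ticks is independently declared a lapse with probability $\nu\le\eta\gamma^2/4$. The alternative is present at $u$ if $a_u=1$ and no lapse contains $u$. We match the probability that a tick lies in a lapse to $\delta$:

$$\delta=1-(1-\nu)^{L(L+1)/2}.$$

Every $\delta\le c(\epsilon L)^2$ can be obtained in this way. The probability of absence is at most $\eta+\delta$.

*Turnover.* We show that, given its past presence, the alternative switches with probability at most $2\gamma=\epsilon/8$. Given presence at a tick $u_0$, presence after $u_0$ is independent of presence before it, because $a_{u_0}=1$ and no lapse crosses $u_0$. Let $G(k)$ be the conditional probability of absence at all of $u_0+1,\dots,u_0+k$, with $G(0)=1$. The exit probability satisfies

$$\eta\gamma\le G(1)\le\eta\gamma+L\nu\le2\gamma .$$

A return after exactly $k\ge1$ absent ticks requires either an entry of the reference chain or a lapse $[u_0+i+1,u_0+k]$. Such a lapse is independent of absence during the first $i$ ticks. Hence

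$$G(k)-G(k+1)\le\gamma G(k)+\nu\sum_{i=\max\{0,k-L\}}^{k-1}G(i). \tag{25}$$

We prove by induction that $G(k+1)\ge(1-2\gamma)G(k)$ for $k\ge1$. Since $2\gamma L\le1/8$, the earlier cases give $G(i)\le2G(k)$ for $\max\{1,k-L\}\le i\le k$. If $k\le L$, they also give $G(0)\le G(1)/(\eta\gamma)\le2G(k)/(\eta\gamma)$. The last term of Eq. (25) is therefore at most

$$2\nu\Big(L+\frac1{\eta\gamma}\Big)G(k)\le\frac{4\nu}{\eta\gamma}G(k)\le\gamma G(k).$$

This completes the induction. Conditioning on the last tick of presence now bounds the switching probability by $2\gamma$. Both DGPs thus belong to $\mathcal P_2$.

*Information.* Take the reference chain as side information. If $a_u=0$, then $q_0=q_1=0$. If $a_u=1$, Eq. (23) applies.

Fix the lapses that do not contain $u$. Adding lapses that do contain $u$ affects at most the $\ell_u$ preceding ticks. It multiplies the probability of the earlier firings by a factor in $[0,(1-\lambda)^{-\ell_u}]$, and this factor is at least one if $I_{ju}=0$. Averaging gives the same bounds for $\Gamma$, which proves Eq. (21).

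### 3.5 Turnover with Feedback

Keep $Q_0$ and the range of $L$ from Section 3.4, and let $\delta\le c\,\epsilon L$. Let $\pi_h(u)$ be the probability under $Q_h$ that the alternative is present at $u$, given its earlier firings only. Let $k_u$ be the number of ticks since its last firing, with $k_u=\infty$ if it has not fired. We construct $Q_1$ so that

$$\pi_1(u)=\zeta_u\pi_0(u),\qquad\zeta_u=1-\delta\min\{k_u/L,1\}. \tag{26}$$

Then $q_0/q_1=(1-\delta)/\zeta_u$. This ratio lies in $[1-\delta,1]$, and it equals one if $I_{ju}=0$. So Eq. (21) holds.

Choose the initial probability of presence to satisfy Eq. (26), and suppose that Eq. (26) holds at $u$. After tick $u$ is observed, the probability of presence at $u$ is $\pi_h^+=1$ if the alternative fired, and $\pi_h^+=\pi_h(u)(1-\lambda_h)/(1-q_h)$ otherwise. Under $Q_0$,

$$\pi_0(u+1)=\gamma+(1-\gamma-\eta\gamma)\pi_0^+ .$$

Under $Q_1$, let the entry probability be $\gamma\zeta_{u+1}$, and define the exit probability $\chi_u$ by

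$$1-\gamma\zeta_{u+1}-\chi_u=(1-\gamma-\eta\gamma)\,\omega,\qquad\omega=\zeta_{u+1}\pi_0^+/\pi_1^+ .$$

Both depend only on the alternative's firings through $u$. They give

$$\pi_1(u+1)=\gamma\zeta_{u+1}+(1-\gamma\zeta_{u+1}-\chi_u)\pi_1^+=\zeta_{u+1}\pi_0(u+1).$$

It remains to check that $\chi_u$ is admissible. After a firing, $\omega=1-\delta/L$. Otherwise,

$$\omega=\frac{\zeta_{u+1}}{\zeta_u}\cdot\frac{1-\lambda_0}{1-\lambda_1}\cdot\frac{1-q_1}{1-q_0}.$$

In both cases $|\omega-1|\lesssim\delta/L+\delta\lambda\lesssim\delta/L$. Thus $|\chi_u-\eta\gamma|\lesssim\delta\gamma+\delta/L$, and $0\le\chi_u\le2\eta\gamma$ when $c$ is small. Entry and exit probabilities are at most $\epsilon/8$, so both DGPs belong to $\mathcal P_1$.

Finally, the probability $o_u$ of absence satisfies $o_1\le\eta+\delta$ and $o_{u+1}\le(1-\gamma/2)o_u+2\eta\gamma$. Hence $o_u\le4\eta$, as required in Section 3.1.

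### 3.6 Proof of Proposition 2

For $\epsilon>0$, Sections 3.4 and 3.5 provide, for every $1\le L\le K$ and $\delta\le c\min\{1,(\epsilon L)^p\}$, two DGPs in $\mathcal P_p$ with

$$\mathrm{KL}\lesssim NT\delta^2(L-1)/K. \tag{27}$$

When $L>1/\epsilon$, we apply the constructions with $\lfloor1/\epsilon\rfloor$ in place of $L$. Taking $L=1$ gives $\mathrm{KL}=0$ and proves part (ii), which is trivial for $\epsilon=0$.

For part (i), suppose first that $(\epsilon\bar R)^p\le v(\bar R)$. Then $\rho_p^*\le2v(\bar R)$, and we use Eq. (24) with $\delta=c\min\{1,v(\bar R)\}$.

Otherwise, let $L\le\bar R$ be the smallest positive integer with $(\epsilon L)^p>v(L)$. Then $\rho_p^*\le2(\epsilon L)^p$, and we use Eq. (27) with $\delta=c\min\{1,(\epsilon L)^p\}$. If $L\ge2$, minimality gives $(\epsilon L)^p\le4v(L-1)$, so that $\mathrm{KL}\lesssim c^2$.

In every case, a small $c$ gives $\mathrm{KL}\le1/8$ with $\delta\gtrsim\min\{1,\rho_p^*\}$. By Pinsker's inequality, the total variation distance is at most $1/4$. The parameters are at least $\delta$ apart, so under one of the two DGPs any estimator errs by at least $\delta/2$ with probability at least $3/8$. Subtracting $\Pr(\mathcal E^c)\le1/8$ proves part (i). ∎

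## 4. CONCLUSION

This article determines the worst-case rate at which Logit parameters can be learned from historical choices, under bounded exogenous attributes, comparable set sizes and bounded turnover. We close with its implications for (i) consistency, (ii) the length of the history and (iii) feedback, followed by (iv) its limitations.

Regarding consistency, Eq. (5) gives a condition that is necessary and sufficient in the worst case. The quantities $\epsilon$, $1/(NT)$, $K/(NT^2)$ and $\epsilon K/(NT)$ must all vanish. Recovering the consideration set is not required. When $\epsilon K$ is large, most alternatives may leave before they are ever chosen, and $\beta^*$ can still be estimated accurately. Since $N=1$ is allowed, the results also cover individual-specific coefficients, provided that the assumptions hold given those coefficients.

Regarding the history, its length acts as a bandwidth. By Eq. (4), the rate-optimal length falls as the sample grows, in proportion to $N^{-1/3}$ with feedback and to $N^{-1/5}$ without it. With a fixed positive turnover rate and a sufficiently large sample, runs of five consecutive choices attain the optimal rate.

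Regarding feedback, allowing choices to affect later consideration raises the irreducible error from order $\epsilon^2$ to order $\epsilon$. Without feedback, the remaining error comes from alternatives that leave and return. If none ever returns, every alternative chosen both before and after $t$ belongs to $C_t$. Under (A4), given the other choices and given that $y_t$ falls among those alternatives, $y_t$ then follows an exact Logit on them.

Regarding limitations, the constants are not optimized and deteriorate as the range of utilities widens. Particular designs may permit faster rates than the worst case. Confidence intervals and finite-sample performance have not been studied here. Attributes that respond to past choices, and models without the IIA property, lie outside the results.

## Appendix

**Proposition 4: Replacing Changing Sets by a Constant Set**

*Assume (A1)–(A3) and $1\le R\le\bar R$. For each term, let $g$ be a nonrandom function on $\Omega^5$ with $|g|\lesssim1$ that vanishes when its arguments are all distinct. Then*

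$$E\Big|\sum g-\sum\bar g(C_t)\Big|\lesssim\sqrt M+M\epsilon R=M\rho_1(R).$$

*Under (A4), in addition, $E\big|\sum g-E[\sum g\mid\text{all sets}]\big|\lesssim\sqrt M$. Vectors and matrices are treated entry by entry.*

### 1. Setup and Decomposition

By splitting $g$ into ten pieces, we may assume that $|g|\lesssim1\{i_a=i_b\}$ for fixed positions $a<b$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $C_t$.

For a given term, put $A=C_{t_1}$. Let $g_k(i_1,\dots,i_k)$ be the mean of $g$ when each remaining argument $i_l$ is drawn independently from $P_{t_l}(\cdot\mid A)$. Then $g_0=\bar g(A)$ and $g_5=g$. Moreover, $|g_k|\lesssim1/K$ for $k<b$, and $|g_k|\lesssim1\{i_a=i_b\}$ for $k\ge b$.

By (A1), $g_k-g_{k-1}=m_k+z_k$, where

$$m_k=g_k-E[g_k\mid\mathcal G_{t_k}],\qquad z_k=\sum_j\big[P_{t_k}(j\mid C_{t_k})-P_{t_k}(j\mid A)\big]\,g_k(i_1,\dots,i_{k-1},j).$$

### 2. Sampling Error

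Fix $k$, and group each individual's terms by the value of $t_k$. A group has at most $R$ terms, and their pairs of instances $(t_a,t_b)$ are distinct.

The choices in one such pair coincide with probability $O(1/K)$. Coincidences in two distinct pairs force two choices to equal earlier ones, so they have joint probability $O(1/K^2)$. The sum of $g_k$ over a group therefore has second moment

$$O(R/K+R^2/K^2)=O(R/K).$$

The same bound holds for the sum of $m_k$ over the group. These group sums are martingale differences in $t_k$ and are independent across individuals. Hence $E(\sum m_k)^2\lesssim NTR/K=M$.

### 3. Error Due to Turnover

Let $S_k=|C_{t_k}\triangle A|$, so that $ES_k\lesssim\epsilon RK$ by Eq. (12). Using Eq. (11), we show that $E|z_k|\lesssim\epsilon R/K$ in each of three cases.

If $k<b$, then $|z_k|\lesssim S_k/K^2$.

If $k=b$, then $|z_b|\lesssim1\{i_a\in C_{t_b}\triangle A\}/K+S_b/K^2$. Conditioning on $\mathcal F_{t_a}$ and on $\mathcal G_{t_a}$, respectively, gives

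$$\Pr(i_a\in C_{t_b}\triangle A)\le\Pr(i_a\in C_{t_b}\triangle C_{t_a})+\Pr(i_a\in C_{t_a}\triangle A)\lesssim\epsilon R+ES_a/K\lesssim\epsilon R .$$

If $k>b$, then $|z_k|\lesssim1\{i_a=i_b\}\big(S_b+|C_{t_k}\triangle C_{t_b}|\big)/K$. Conditioning the first part on $\mathcal G_{t_b}$ and the second on $\mathcal F_{t_b}$ gives the required bound.

### 4. Completion of the Proof

With any one argument held fixed and the others drawn independently, the mean of $|g|$ is $O(1/K)$. Replacing the five distributions one at a time therefore gives $|\bar g(A)-\bar g(C_t)|\lesssim S_3/K^2$, whose mean is $O(\epsilon R/K)$. Summing this and the bounds on $z_k$ over at most $MK$ terms, and adding the sampling error, proves the first claim.

Under (A4), condition on all the sets and define $g_k$ using the true distributions $P_{t_l}(\cdot\mid C_{t_l})$. The terms $z_k$ then vanish, and the bound on the sampling error applies unchanged. This proves the second claim. ∎
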